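# A Dichotomy for Deepest-Descent Circuit Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deepest-descent step of a linear program is a move along a circuit that gains as much as possible. Borgwardt, Brand, Feldmann and Koutecký showed that such steps are hard to approximate, and asked for classes of programs on which they are easier.

We settle the exact problem for every minor-closed class of bounded branch-width, with arbitrary rational coefficients. It is NP-hard if the class contains one of eight explicit families of matroids, and polynomial otherwise. The reason is a growth theorem: once these families are excluded, the ratio of two fixed entries of a circuit takes only polynomially many values. With two more families, the dichotomy extends to all minor-closed classes that satisfy the matroid grid conjecture. For bounded subdeterminants we obtain, unconditionally, that a minor-closed class admits either an exact algorithm or, unless P = NP, no $O(n^{1-\varepsilon})$-approximation.

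## 1. Introduction

We consider linear programs (LPs) of the form
$$\min\{c^Tx : Ax=b,\ \underline x\le x\le\overline x\}.$$
The data are rational, bounds may be infinite, and the optimum is assumed finite. The columns of $A$ are indexed by a set $E$ of size $n$. Circuit augmentation generalizes the simplex method by allowing moves in the following directions.

**Definition 1.** A *circuit* of $A$ is a nonzero $g\in\ker A$ with inclusion-minimal support. A *deepest-descent step* (dd-step) from a feasible, non-optimal point $x^0$ is a circuit $g$ that minimizes $c^Tg$ subject to $x^0+g$ being feasible.

We do not normalize circuits. A pointed polyhedron $\{Ax=b,\ Bx\le d\}$ takes the above form, with the same circuits, when written in its slack variables.

A weakly polynomial number of dd-steps suffices to solve an LP [5]. This motivates two problems from [1, 6], each with an LP and a point $x^0$ as input.

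> **Deepest-Descent Step Problem (dd-SP).** Find a dd-step from $x^0$.
>
> **Optimal Circuit-Neighbor Problem (OCNP).** Decide whether $x^*-x^0$ is a circuit for some optimum $x^*$.

Both are NP-hard [6]. Borgwardt et al. [1] proved that dd-SP has an $n$-approximation but, unless P = NP, no $O(n^{1-\varepsilon})$-approximation. They asked which classes of LPs allow more, suggesting bounded subdeterminants and block structure as candidates. We pursue the underlying question: what in a constraint matrix makes it hard to optimize over its circuits?

### 1.1 Our Contribution

Fixing a variable or eliminating it corresponds to taking a minor of the column matroid. So let $\mathcal M$ be a minor-closed class of matroids. A rational matrix is *in* $\mathcal M$ if its column matroid is. Its entries are otherwise unrestricted.

We identify ten *hard families*. Two are the cycle matroids of planar graphs and the uniform matroids. The other eight have bounded branch-width and are defined in Section 2:

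- the *chains*, which describe flows with gains on a path of doubled arcs;
- the *spikes*, which describe flows on a cycle of doubled arcs with one side constraint;
- three types of *crossed ladders*, and their three duals.

**Theorem 1.** *Let $\mathcal M$ be a minor-closed class of matroids.*

*(a) If $\mathcal M$ contains a hard family, then dd-SP and OCNP are NP-hard for matrices in $\mathcal M$.*

*(b) If $\mathcal M$ contains no hard family and has bounded branch-width, then both are solvable in polynomial time for matrices in $\mathcal M$.*

This is a complete dichotomy for bounded branch-width, the setting of banded, bounded-treewidth and block-structured matrices.

The width hypothesis in (b) is automatic if the members of $\mathcal M$ are representable over one finite field, or if $\mathcal M$ is closed under 2-sums. It is automatic for *every* $\mathcal M$ if the grid conjecture of Johnson, Robertson and Seymour holds (Remark 1). We do not prove that conjecture, so this last extension is conditional. None of our theorems depends on it.

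The core of Theorem 1 is a structural result. For distinct $e,f\in E$, define the set of *ratios*
$$R(e,f)=\{g_f/g_e : g\text{ is a circuit with } g_eg_f\ne0\}.$$
Up to sign, these are the nonzero numbers that can occur in a fixed position of a simplex tableau.

**Theorem 2.** *Let $\mathcal M$ be a minor-closed class of bounded branch-width. If $\mathcal M$ contains no hard family, then $|R(e,f)|\le n^{O(1)}$ for all matrices in $\mathcal M$ and all $e,f$. Otherwise there are arbitrarily large matrices in $\mathcal M$ with $|R(e,f)|=2^{\Omega(n)}$.*

We also treat the two candidates named in [1]. For bounded subdeterminants, no intermediate approximation ratio occurs.

**Theorem 3.** *Fix $\Delta\ge1$ and a minor-closed class $\mathcal M$, and consider the integer matrices in $\mathcal M$ whose subdeterminants are at most $\Delta$ in absolute value. If $\mathcal M$ omits the cycle matroid of some planar graph, then dd-SP is solvable in polynomial time on these matrices. Otherwise it is NP-hard to approximate within $O(n^{1-\varepsilon})$, for every $\varepsilon>0$.*

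The question in [1] on $n$-fold LPs has a short positive answer.

**Theorem 4.** *For $n$-fold LPs with $r$ linking rows and $s$ rows per block, dd-SP can be approximated within $(r+1)(s+1)$ in polynomial time, even if $r$ and $s$ are part of the input.*

### 1.2 Connections to Previous Work

Apart from [1, 6], the closest work is Hliněný's. He showed that bounded branch-width makes monadic second-order properties tractable for matroids represented over a finite field [13]. He also showed that over $\mathbb Q$, spikes encode subset-sum problems [14], and our reduction for spikes follows that idea.

Funk, Mayhew and Newman [8] extended the positive result to classes in which a separation of bounded order has boundedly many states. They observed that this condition fails over infinite fields. A dd-step moreover depends on the numerical entries of a circuit, which the matroid does not determine. We therefore allow polynomially many numerical states, and Theorem 2 says exactly when these suffice.

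Several of our tools are classical. The cascades of Section 4 are a linear-algebraic form of linked separations [10]. The dimension argument in Lemma 3 is in the spirit of Lovász's representative families [16], and Lemma 5 uses the exchange graph of matroid intersection. Theorem 4 follows from Wallacher's minimum-ratio rule; see [7, 17].

### 1.3 Related Work

The *magnitude* of circuit ratios is measured by the circuit imbalance, which governs several LP algorithms [3, 4, 7]. Here it is their *number* that matters. Short circuit walks always exist [19], while shortest ones are NP-hard to find [2]. Vandermonde matrices were used in hardness proofs by Khachiyan [15]. For matroid terminology see [21].

### 1.4 Outline

Section 2 introduces the hard families, and Section 3 gives the algorithm. Sections 4 and 5 contain the main argument, which extracts a hard family from superpolynomially many ratios. Section 6 proves hardness, Section 7 derives the theorems, and Section 8 lists open problems.

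## 2. Ratios and the Hard Families

We identify $A$ with the subspace $L=\ker A\subseteq\mathbb Q^E$. To *contract* a coordinate is to project it away. To *delete* it is to set it to zero and then project it away. The space $L^\perp$ represents the dual matroid, and rescaling coordinates leaves the matroid unchanged.

For $X\subseteq E$, let $\Gamma_X=\operatorname{span}A_X\cap\operatorname{span}A_{E\setminus X}$ and
$$\lambda(X)=\dim\Gamma_X=\dim L-\dim(L\cap\mathbb Q^X)-\dim(L\cap\mathbb Q^{E\setminus X}).$$
Taking minors does not increase $\lambda$. A *decomposition* is a rooted binary tree with leaf set $E$. Its *clusters* are the sets of leaves below its nodes, and its width is the largest value of $\lambda$ on a cluster. Up to an additive 1, the branch-width is the least width of a decomposition.

For $x\in L$, the vector $y=A_Xx_X$ lies in $\Gamma_X$. Delete all of $X$ except a column basis of $A_X$. Then $x_X$ is an injective linear function of $y$. Keep $\lambda(X)$ coordinates that determine $y$, and contract the others. We call this *reducing $X$ to coordinates on $\Gamma_X$*.

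**Lemma 1.** *(a) A number $\rho\neq0$ lies in $R(e,f)$ if and only if the line spanned by $(1,\rho)$ is a minor of $L$ on $\{e,f\}$. Hence ratios of minors of $L$ are ratios of $L$, and passing to $L^\perp$ replaces each ratio $\rho$ by $-1/\rho$.*

*(b) If all ratio sets have size at most $K$, then $L$ has at most $2^j(K+1)^{j^2}$ minors on any given set of $j$ coordinates.*

*Proof.* (a) Given a circuit through $e$ and $f$, contract the rest of its support and delete everything else. Conversely, suppose contracting $I$ and deleting the rest leaves the line. Then some vector of $L$ supported on $I\cup\{e,f\}$ has $x_e\ne0$. So does some circuit, and its ratio is $\rho$.

(b) A subspace is determined by a basis of its matroid together with the tableau. Up to sign, each tableau entry is zero or a ratio. ∎

**Chains.** For $a_1,\dots,a_m\notin\{0,1\}$, consider
$$x_i+x_i'=z_{i-1},\qquad z_i=a_ix_i+x_i'\qquad(1\le i\le m),\tag{1}$$
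with $z_1,\dots,z_{m-1}$ contracted. The forms $z_{i-1},x_i,x_i',z_i$ represent $U_{2,4}$. So the matroid of (1), called a *chain*, is a 2-sum of $m$ copies of $U_{2,4}$. It is self-dual and does not depend on the $a_i$. A circuit through $z_0$ and $z_m$ uses exactly one of $x_i,x_i'$ for each $i$. Hence $R(z_0,z_m)$ consists of the subset products of the $a_i$.

The remaining families arise from a space $L_0$ by appending a coordinate $s$ that is a linear function on $L_0$. The new circuits through $s$ are the circuits of $L_0$ with $s\ne0$. Imposing $s=0$ lowers $\dim(L_0\cap\mathbb Q^X)$ exactly when $X$ supports such a circuit. So the new matroid is determined by the matroid of $L_0$ and the list of its circuits with $s=0$.

**Spikes.** For $a_0,\dots,a_m>0$, consider
$$x_i+x_i'=z\quad(1\le i\le m),\qquad s=a_0z+\sum_i a_ix_i.\tag{2}$$
A circuit of $L_0$ is supported on a pair $x_i,x'_i$, or on $z$ and one element of each pair. None has $s=0$, so the matroid does not depend on the $a_i$. We call it a *spike*; it is the free spike with a tip and a cotip. The set $R(z,s)$ consists of $a_0$ plus the subset sums of $a_1,\dots,a_m$.

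**Crossed ladders.** With $z_0=z_m=0$ and the other $z_i$ contracted, consider
$$x_{i1}+x_{i1}'=x_{i2}+x_{i2}'=z_{i-1},\qquad z_i=z_{i-1}-x_{i1}-x_{i2},\qquad s=\sum_{i=1}^m(a_ix_{i1}+b_ix_{i2}).\tag{3}$$
Here $L_0$ is the space of circulations of a digraph on the vertices $i^+,i^-$ for $0\le i\le m$. Its $i$th *cell* has four arcs:
$$x_{i1}':(i-1)^+\to i^+,\qquad x_{i2}':i^-\to(i-1)^-,\qquad x_{i1}:(i-1)^+\to i^-,\qquad x_{i2}:i^+\to(i-1)^-.$$

Call the value of $s$ on a cycle its *weight*. The four arcs of cell $j$ form a cycle of weight $\pm(a_j-b_j)$. Every other cycle turns around in two cells $j<j'$ and uses one diagonal in each. In each cell between them it uses both diagonals or neither. If it uses both in the cells $i_1<\dots<i_t$, its weight is, up to sign,
$$\theta_j+\sum_{\nu=1}^t(-1)^\nu(a_{i_\nu}+b_{i_\nu})+(-1)^{t+1}\theta_{j'},\qquad\theta_j\in\{a_j,b_j\},\quad\theta_{j'}\in\{a_{j'},b_{j'}\}.\tag{4}$$

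The matroid of (3) is a *crossed ladder*

- of *type I* if no cycle has weight zero;
- of *type II* if exactly the cycles formed by a single cell have weight zero;
- of *type III* if exactly the cycles avoiding all arcs $x_{i2}$ have weight zero.

Each type determines one matroid for each $m$. Lemma 8 gives weights that realize it.

## 3. Efficiency of dd-SP for Matrices with Few Ratios

**Lemma 2.** *For fixed $k$, dd-SP and OCNP can be solved on matrices of branch-width at most $k$ in time polynomial in the input size and in $K=\max_{e,f}|R(e,f)|$.*

*Proof.* OCNP is decided by comparing the value of a dd-step with the LP optimum, so consider dd-SP. A dd-step $g$ moves some variable $e$ to one of its bounds. We try all of the at most $2n$ possibilities for $e$ and $\beta=g_e\ne0$. A kernel vector with $g_e=\beta$ is a circuit exactly when the rest of its support is independent.

A decomposition of width $O(k)$ can be found in polynomial time [20]. Remove the leaf $e$, which raises the width by at most one.

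The *state* of an independent subset $Y$ of a cluster $X$ is the subspace $\operatorname{span}A_Y\cap\Gamma_X$. It is a minor of $L$ on a fixed set of $O(k)$ coordinates: reduce $E\setminus X$ to coordinates, contract $Y$, and delete $X\setminus Y$. By Lemma 1, each cluster has polynomially many states.

Let $X$ have children $X_1,X_2$, and let $Y_i\subseteq X_i$ be independent with state $\sigma_i$. If $y_i\in\operatorname{span}A_{Y_i}$ and $y_1+y_2\in\Gamma_X$, then $y_i\in\Gamma_{X_i}$. Hence $Y_1\cup Y_2$ is independent exactly when $\sigma_1\cap\sigma_2=0$, and its state is then $(\sigma_1+\sigma_2)\cap\Gamma_X$. So all states can be listed from the leaves upward.

For a state $\sigma$ of $X$ and $y\in\sigma$, let $\mathrm{opt}(X,\sigma,y)$ be the least cost of a vector $g_X$ such that

- $A_Xg_X=y$,
- $x^0_X+g_X$ obeys the bounds, and
- $g_X$ is supported within an independent set of state $\sigma$.

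This is immediate to compute at a leaf. At any other node it is the minimum of
$$\mathrm{opt}(X_1,\sigma_1,y_1)+\mathrm{opt}(X_2,\sigma_2,y_2)$$
over the pairs of states that combine to $\sigma$, where $y=y_1+y_2$ is the unique splitting with $y_i\in\sigma_i$. We start from the calls $(E\setminus\{e\},\sigma,-\beta A_e)$ and store all results.

It remains to count the calls. By induction from the root, each call $(X,\sigma,y)$ has a set $Y'\subseteq E\setminus(X\cup\{e\})$ with two properties: $\beta A_e+y\in\operatorname{span}A_{Y'}$, and $Y\cup Y'$ is independent for every $Y$ of state $\sigma$. Thus $y$ is the only vector of $\sigma$ for which $(\beta,y)$ lies in
$$\{(t,y)\in\mathbb Q\times\Gamma_X: tA_e+y\in\operatorname{span}A_{Y'}\}.$$
Reducing $X$ to coordinates shows that this space, too, is a minor of $L$ on a fixed set of size $O(k)$. So there are polynomially many calls. Every state and every $y$ solves a linear system built from the input, and therefore has polynomial encoding length. ∎

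## 4. Many Ratios Force a Long Cascade

We first find many choices that influence a ratio simultaneously. We then arrange these choices in series.

Assume that $A$ has full row rank $r$. Fix $e,f$ and put $E'=E\setminus\{e,f\}$. Remove the leaves $e,f$ from a decomposition, and let $k$ bound $\lambda$ on the resulting clusters.

For $I\subseteq E'$ of size $r-1$, put
$$p(I)=\det(A_I,A_e),\qquad q(I)=\det(A_I,A_f).$$
For other sizes put $p(I)=q(I)=0$. Call $I$ *good* if $p(I)q(I)\ne0$, and then let $\rho(I)=-p(I)/q(I)$. Contracting a good set $I$ and deleting $E'\setminus I$ leaves the line spanned by $(1,\rho(I))$. Every ratio arises in this way: extend the support of the circuit, minus $e$, to a basis $I\cup\{f\}$.

We use one property of a cluster $X$.

> $(\ast)$ There is a map $\varphi$ from the subsets of $X$ to $\mathbb Q^{2^k}$ such that, for each fixed $Z\subseteq E'\setminus X$, the pair $(p,q)(Y\cup Z)$ is a linear function of $\varphi(Y)$, up to a common sign.

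To see this, choose a basis of $\mathbb Q^r$ in three parts: a basis of $\Gamma_X$, an extension to $\operatorname{span}A_X$, and an extension to $\operatorname{span}A_{E\setminus X}$. Expand the determinants along the columns $Y$. A nonzero term assigns to $Y$ all rows of the second part and none of the third. So at most $2^k$ subdeterminants of $A_Y$ occur. They form $\varphi(Y)$, with non-square ones read as zero.

**Definition 2.** A *$(d,N)$-box outside* $F\subseteq E'$ consists of

- clusters $X_1,\dots,X_d$;
- $N$ subsets, called *options*, of each *block* $X_i\setminus(F\cup X_1\cup\dots\cup X_{i-1})$;
- a fixed set of elements of $E'$ lying in no block.

A *corner* is the union of the fixed set with one option from each block. The box is *proper* if all corners are good, and corners that differ in exactly one block have different ratios.

**Lemma 3.** *For all $d,N,k$ there is $\gamma$ such that $|R(e,f)|\ge\gamma n^d$ implies the existence of a proper $(d,N)$-box outside $\emptyset$.*

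*Proof.* Number the elements and order sets by $\sum_{j\in I}2^j$. A good set is *canonical* if it is the first one with its ratio.

Let $\Sigma$ be a family of subsets of $F$, and write $I[\sigma]=(I\setminus F)\cup\sigma$. Say that $J$ *dominates* $I$ on $\Sigma$ if, for all $\sigma,\sigma'\in\Sigma$:

- $J[\sigma]$ is good whenever $I[\sigma]$ is good;
- $\rho(J[\sigma])\ne\rho(J[\sigma'])$ whenever $I[\sigma]$ and $I[\sigma']$ are good and have different ratios.

We prove the following by induction on $d$. The lemma is the case $F=\emptyset$.

*For all $d,t$ there is $\gamma(d,t)\ge2$ with this property. Let $|\Sigma|\le t$ and $\sigma_0\in\Sigma$, and let $\mathcal F$ be a family of at least $\gamma(d,t)n^d$ canonical sets that meet $F$ in $\sigma_0$. Then some proper $(d,N)$-box outside $F$ has a corner $I^*\in\mathcal F$ that every corner dominates on $\Sigma$.*

For $d=0$, take any member of $\mathcal F$. For $d\ge1$, put $D=4(tN^d)^2+N$. Let $T$ be the dimension of the space of polynomials of degree at most $D$ in $2^kt$ variables. Put
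$$t'=t(T+1),\qquad\eta=\gamma(d-1,t')\,n^{d-1},\qquad\gamma(d,t)=2T^2\gamma(d-1,t').$$

*The first cluster.* The *trace* of $I$ on a cluster $X$ is $I\cap(X\setminus F)$. It is *heavy* if at least $\eta$ members of $\mathcal F$ share it. No trace on the root is heavy. So each $I\in\mathcal F$ has a minimal cluster on which its trace is not heavy. This cluster is a leaf, or the trace is a union of two heavy traces. If every cluster had at most $T$ heavy traces, we would get $|\mathcal F|<2nT^2\eta$, a contradiction. Fix a cluster $X$ and $T+1$ heavy traces on it.

To each of these traces $Y$ assign the point
$$\omega(Y)=\big(\varphi((\sigma\cap X)\cup Y)\big)_{\sigma\in\Sigma}.$$
Evaluation at these $T+1$ points gives linearly dependent functionals on the polynomials of degree at most $D$. So there is a trace $Y$, with set $\mathcal Y$ of predecessors among the chosen traces, such that

> $(\ast\ast)$ every polynomial of degree at most $D$ that vanishes on $\omega(\mathcal Y)$ also vanishes at $\omega(Y)$.

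*The other clusters.* Apply induction to the members of $\mathcal F$ with trace $Y$, with $F\cup X$ in place of $F$, and with
$$\Sigma'=\{\sigma\cup Y':\sigma\in\Sigma,\ Y'\in\mathcal Y\cup\{Y\}\}.$$
We obtain a proper $(d-1,N)$-box and a corner $I^*$. For each of its corners $J$, write
$$J\langle\sigma,Y'\rangle=(J\setminus(F\cup X))\cup\sigma\cup Y'.$$

*The options of the first block.* By $(\ast)$, each pair $(J,\sigma)$ gives two linear forms $p,q$ in $\omega(Y')$. Goodness of $J\langle\sigma,Y'\rangle$ means $pq\ne0$, and two good sets have different ratios exactly when $pq'-p'q\ne0$. Let $\Phi$ be the product of all these quadratic polynomials that do not vanish at $\omega(Y)$. Its degree is at most $D-N$.

Call $Y'\in\mathcal Y$ *admissible* if $\Phi(\omega(Y'))\ne0$. Replacing $Y$ by an admissible $Y'$ preserves goodness, and preserves every inequality between ratios, among the sets $J\langle\sigma,Y\rangle$.

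For admissible $Y'$, the set $I^*\langle\sigma_0,Y'\rangle$ is good and precedes the canonical set $I^*$. So its ratio differs from $\rho(I^*)$. Let $\rho_1,\dots,\rho_j$ be the distinct ratios obtained in this way, and let $p,q$ be the forms of $(I^*,\sigma_0)$. The polynomial $\Phi\prod_i(p+\rho_iq)$ vanishes on $\omega(\mathcal Y)$ but not at $\omega(Y)$. By $(\ast\ast)$, $j>N$.

As options of the first block, take $Y$ and $N-1$ admissible traces that give distinct $\rho_i$.

By induction, the corners that use $Y$ are good, have different ratios along the old blocks, and dominate $I^*$ on $\Sigma$. Admissibility carries these properties over to the other options. Finally, the sets $J\langle\sigma_0,Y'\rangle$ have $N$ different ratios when $J=I^*$. By domination on $\Sigma'$, the same holds for every $J$. ∎

**Definition 3.** A *cascade of width $w$* consists of $w$-dimensional spaces $\Gamma_0,\dots,\Gamma_m$, with chosen bases of $\Gamma_0$ and $\Gamma_m$, and subspaces
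$$S_i\subseteq\Gamma_{i-1}\times\mathbb Q^{E_i}\times\Gamma_i\qquad(1\le i\le m),$$
called *segments*. Its matroid is that of the system $(y_{i-1},x_{E_i},y_i)\in S_i$, with $y_1,\dots,y_{m-1}$ contracted.

A *transfer map* of $S_i$ is an isomorphism $\Gamma_{i-1}\to\Gamma_i$ whose graph arises from $S_i$ by contracting a subset of $E_i$ and deleting the rest of $E_i$.

We call $w$ *wild* for $\mathcal M$ if, for every $N$, the class $\mathcal M$ contains a cascade of width $w$ with at least $N$ segments, each having at least $N$ transfer maps. In particular, $0$ is not wild.

**Lemma 4.** *If $\mathcal M$ is minor-closed, has bounded branch-width, and admits no polynomial bound on $|R(e,f)|$, then some $w$ is wild for $\mathcal M$.*

*Proof.* Fix $N\ge2$. Lemma 3 gives proper $(d,N)$-boxes with $d$ arbitrarily large. Blocks are nonempty, so no $X_i$ lies inside an earlier cluster of the box. By Ramsey's theorem, many of the $X_i$ are nested or many are pairwise disjoint. In the second case, walk down from the root, always entering a child that contains at least half of the remaining ones. Their number then drops at least logarithmically often.

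In either case we get $(2N+1)^{k+1}$ nested clusters whose successive differences, the *layers*, each contain a block. Keep one block per layer and fix an option in all other blocks. Each layer now has $N$ options. To *apply* an option is to contract the elements of the layer that lie in the corresponding corners, and to delete the rest of the layer.

For an interval $J$ of layers, apply options throughout $J$ and evaluate $\lambda$ on the union of the layers before $J$. Let $w(J)\le k$ be the least value obtainable. Enlarging $J$ does not increase $w(J)$.

Split the full interval into $2N+1$ equal parts. If some part has a larger value, pass to it and repeat. This happens at most $k$ times. So we find an interval $J$ whose $2N+1$ parts all have the value $w=w(J)$.

Apply minimizing options in the odd parts, and let $A'$ represent the resulting minor. Let $E_0$ be the union of the layers before $J$, let $E_1,\dots,E_N$ be the even parts, and let $E_{N+1}$ be everything else. The spaces $\Gamma_i=\Gamma_{E_0\cup\dots\cup E_i}$ have dimension at most $w$. Put
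$$S_i=\{(y,x,y')\in\Gamma_{i-1}\times\mathbb Q^{E_i}\times\Gamma_i: y'=y+A'_{E_i}x\}.$$

Define the rank of a linear relation $S\subseteq\Gamma\oplus\Gamma'$ as $\dim S-\dim(S\cap\Gamma)-\dim(S\cap\Gamma')$. A composition has rank at most that of each factor. A relation of rank $w$ between spaces of dimension at most $w$ is an isomorphism of $w$-dimensional spaces.

Applying any options to $E_1,\dots,E_N$ turns the $S_i$ into relations. The rank of their composition is the resulting value of $\lambda(E_0)$, which is at least $w(J)=w$. So all these relations are transfer maps.

Two options of one layer give different transfer maps. Otherwise they would give the same minor on $\{e,f\}$, although the box is proper. Reducing $E_0$ and $E_{N+1}$ to coordinates now yields a cascade in $\mathcal M$ with $N$ segments, each having at least $N$ transfer maps. Some $w\le k$ occurs for infinitely many $N$. ∎

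## 5. Wild Cascades Contain a Hard Family

We first reduce the segments to a normal form. A *switch of length $\ell$* on a space $\Gamma$ is a segment
$$x+x'=Vy,\qquad y'=y-Ux\qquad(y,y'\in\Gamma,\ \ x,x'\in\mathbb Q^\ell)$$
for which $C=1-VU$ has its nonzero entries exactly in the positions $(\mu,\mu+1)$, taken modulo $\ell$. Since $VU$ has rank at least $\ell-1$, we have $\ell\le\dim\Gamma+1$.

Let $u_\mu$ be the columns of $U$ and $v_\mu$ the rows of $V$. The *map* of the switch is $g=1-UV$, which is invertible because $C$ is. From $Vg=CV$ and $gU=UC$ we get
$$v_\mu g\parallel v_{\mu+1},\qquad gu_{\mu+1}\parallel u_\mu.\tag{5}$$

We use a switch in four ways. In each, the coordinates that are not deleted are contracted.

| Operation | Deleted coordinates | Effect |
|---|---|---|
| skip | $x$ | $y'=y$ |
| activate | $x'$ | $y'=gy$ |
| impose $v_\mu$ | $x$ and $x'_\mu$ | $y'=y\in\ker v_\mu$ |
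| release $u_\mu$ | all of $x$ except $x_\mu$ | $y'\in y+\mathbb Qu_\mu$ |

**Lemma 5.** *Any two transfer maps of a segment $S$ are joined by a sequence of transfer maps in which consecutive terms $h,h'$ have the following property. After identifying its two end spaces by $h$ and rescaling coordinates, $S$ has a minor that is a switch with map $h^{-1}h'$.*

*Proof.* Let $F$ be the set of elements of $S$. Call $I\subseteq F$ *basic* if both $(y,x_{F\setminus I})$ and $(y',x_{F\setminus I})$ are coordinate systems on $S$. Contracting a basic set and deleting the rest gives a transfer map.

Conversely, suppose that contracting $I$ gives a transfer map. While some nonzero vector of $S$ is supported on $I$, remove an element of its support from $I$. Then, while the coordinates $x_{F\setminus I}$ satisfy a nontrivial equation on $S$, add an element occurring in it to $I$. Neither step changes the transfer map, and the final set is basic.

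Fix a basic set $I$ and identify the ends by its transfer map. With $x'=x_I$ and $x=x_{F\setminus I}$, the segment reads
$$y'=y-Ux,\qquad x'=Vy-Dx=Vy'-(D-VU)x$$
for some matrices $U,V,D$. Exchanging $P\subseteq I$ for $Q\subseteq F\setminus I$ gives a basic set exactly when $D_{PQ}$ and $(D-VU)_{PQ}$ are nonsingular.

Let $I'\neq I$ be basic. For $i\in I\setminus I'$ and $j\in I'\setminus I$, draw an arc $i\to j$ if $D_{ij}\ne0$, and an arc $j\to i$ if $(D-VU)_{ij}\ne0$. Every vertex has an outgoing arc, so there is a shortest directed cycle. Let $P\cup Q$ be its vertex set.

This cycle has no chord. So, in a suitable order, $D_{PQ}$ is a nonsingular diagonal matrix and $(D-VU)_{PQ}$ has the pattern required of $C$. Contract $I\setminus P$, delete the other elements outside $P\cup Q$, and rescale to make $D_{PQ}$ the identity. This is a switch. Activating it corresponds to the basic set $(I\setminus P)\cup Q$, which is closer to $I'$. ∎

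The next step uses two classical facts. Dietzmann's lemma [23] says that a group generated by a finite, conjugation-invariant set of elements of finite order is finite. Minkowski's theorem [18] bounds the order of a finite subgroup of $GL_w(\mathbb Q)$ in terms of $w$.

**Lemma 6.** *If $w$ is wild for $\mathcal M$, then for every $m$ the class $\mathcal M$ contains a cascade of $m$ switches on one $w$-dimensional space whose maps either all have infinite order or are pairwise distinct.*

*Proof.* Take a cascade as in Definition 3, with $N$ large. If $m$ segments contain a switch whose map has infinite order, keep these switches and replace all other segments by transfer maps. Otherwise there are $m$ consecutive runs of $m$ segments in which all switch maps have finite order.

Number the segments of one run $1,\dots,m$. Take the maps of all switches in the segments $j,\dots,m$, and conjugate them back to the start of segment $j$ along all choices of transfer maps. Call the resulting set $G_j$, and put $G_{m+1}=\emptyset$. Then $h^{-1}G_{j+1}h\subseteq G_j$ for every transfer map $h$ of segment $j$.

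Suppose that $|G_1|<m$. Then $|G_j|=|G_{j+1}|$ for some $j$, and the inclusion is an equality for every $h$. So $G_j$ is invariant under conjugation by the group $H$ generated by the quotients $h^{-1}h'$ of transfer maps of segment $j$. By Lemma 5, $G_j\cap H$ generates $H$. Dietzmann's lemma and Minkowski's theorem now bound $|H|$ in terms of $w$, whereas $|H|\ge N$.

Hence $|G_1|\ge m$ in each run. Go through the runs in order. In each, choose one switch, and transfer maps for the other segments, so that the map of the switch differs from those chosen earlier. ∎

**Lemma 7.** *If some $w$ is wild for a minor-closed class $\mathcal M$, then $\mathcal M$ contains all chains, all spikes, all crossed ladders of one type, or all duals of crossed ladders of one type.*

*Proof.* Take the least wild $w$, and cascades as in Lemma 6. Switch $i$ has map $g_i$, columns $u_{i,\mu}$ and rows $v_{i,\mu}$. We can pass to subsequences by skipping switches. By Ramsey's theorem we may therefore assume the following, with the same alternatives holding for arbitrarily long cascades.

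1. All switches have the same length $\ell$, and no $g_i$ is the identity. The $g_i$ are pairwise distinct, or all equal to one map of infinite order.
2. For fixed $\mu$, the rank of a set of at most $w+1$ vectors $u_{i,\mu}$ depends only on its size. The same holds for the $v_{i,\mu}$.
3. For fixed $\mu,\nu$, whether $v_{i,\mu}u_{j,\nu}=0$ depends only on the relative order of $i$ and $j$.
4. For fixed $\mu$, the inclusion
$$(g_i-g_{i'})(\ker v_{j,\mu})\subseteq\mathbb Qu_{j',\mu}\tag{6}$$
holds for all $j<i<i'<j'$ or for none.

All columns and rows are nonzero. Write $u_\mu$ and $v_\mu$ for the sequences $(u_{i,\mu})_i$ and $(v_{i,\mu})_i$. By item 2, each sequence is either *fixed*, with all terms parallel, or *moving*, with no two terms parallel. Moreover, any $w$ of its terms span all of them.

Consequently, if $v_{i,\mu}u_{j,\nu}$ vanishes for all $i<j$, or for all $i>j$, then it vanishes for all $i,j$. Otherwise it is nonzero for all $i\ne j$, and we call $v_\mu$ and $u_\nu$ *coupled*. For $\ell\ge2$, the pattern of $VU=1-C$ shows that $v_\mu$ is coupled to $u_\mu$ and to $u_{\mu+1}$.

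We use the minimality of $w$ as follows. Imposing a row at widely spaced switches gives a cascade of width $w-1$ whose spaces are the kernels of those rows. Releasing a column gives one whose spaces are quotients by those columns. At each end, one surplus coordinate is contracted in the first case and deleted in the second. Since $w-1$ is not wild, the new segments cannot all have arbitrarily many transfer maps.

**Claim A.** *Two coupled sequences are not both moving.*

Suppose they are, and omit the second indices. Impose $v_j$ and $v_{j'}$, release $u_i$ for one $i$ between them, and skip the other switches in between. By coupling, this gives an isomorphism $\ker v_j\to\ker v_{j'}$, namely projection along $u_i$. It displaces any $y\in\ker v_j\setminus\ker v_{j'}$ by a nonzero multiple of $u_i$. So different $i$ give different maps, contradicting minimality.

**Claim B.** *If $\ell\ge2$, then all $v_\mu$ are fixed or all $u_\mu$ are fixed.*

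For $\ell=2$, all four pairs are coupled and Claim A applies. If the $g_i$ are equal, then by (5) one fixed $v_\mu$ makes all of them fixed, and likewise for the $u_\mu$. Again Claim A applies. So let $\ell\ge3$, with distinct $g_i$.

For $j<i<j'$, impose $v_{j,\mu}$, activate switch $i$, release $u_{j',\mu}$, and impose $v_{j'+1,\mu}$. The result is $g_i$ followed by projection along $u_{j',\mu}$. It is an isomorphism between the two kernels provided that
$$v_{j,\mu}\,g_i^{-1}u_{j',\mu}\ne0.$$
By Claim A, $u_\mu$ or $v_\mu$ is fixed. By (5), the displayed number is accordingly a nonzero multiple of $v_{j,\mu}u_{i,\mu+1}$ or of $v_{i,\mu-1}u_{j',\mu}$, and so it is nonzero. If (6) failed, different $i$ would give different maps. By minimality, (6) holds for every $\mu$.

Now suppose that $u_\mu$ is moving. Using (6) for two values of $j'$ shows that the nonzero map $g_i-g_{i'}$ has kernel $\ker v_{j,\mu}$.

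Since $\ell\ge3$, the rows of $1-C$ have distinct supports, and so do its columns. Thus no two rows and no two columns of one switch are parallel. In particular, $\ker v_{j,\nu}\ne\ker v_{j,\mu}$ for $\nu\ne\mu$. So (6) shows that the image of $g_i-g_{i'}$ is $\mathbb Qu_{j',\nu}$ for every $\nu\ne\mu$. This makes two columns of switch $j'$ parallel, a contradiction.

**Claim C.** *If all $v_\mu$ are fixed, they are parallel to each other. The same holds for the $u_\mu$.*

Consider products of the $g_i$, taken in order, whose number of factors is divisible by $\ell$. A long run of switches has arbitrarily many distinct such products. If the maps are equal, take powers. If they are distinct, vary the first of $\ell$ factors.

If all $v_\mu$ are fixed, then by (5) these products preserve each $\ker v_\mu$. A linear map is determined by its restrictions to two distinct hyperplanes. So if two of the kernels differ, then for one of them, at least half of the runs have many distinct restrictions. Imposing that row between these runs contradicts minimality.

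If all $u_\mu$ are fixed, the products preserve each line $\mathbb Qu_\mu$. They are determined by the maps they induce modulo two distinct such lines. Releasing one of these columns between runs gives the same contradiction.

The three claims leave the following cases.

**Case 1: $\ell=1$ and $v_iu_j=0$ for all $i,j$.** Then $v_iy_{i-1}=v_iy_0$. Pass to a subsequence in which some basis vector of $\Gamma_0$ is annihilated by no $v_i$, and some coordinate of the last space vanishes on no $u_i$. Delete the other coordinates of the first space, and contract the other coordinates of the last. After rescaling, we obtain (2) with $a_i\ne0$ for $i\ge1$. Exchanging $x_i$ and $x_i'$ where necessary makes these $a_i$ positive.

It remains to correct the sign of $a_0$. Keep $2m+1$ pairs and let $\delta=a_0+\dots+a_m$. If $\delta\ge0$, set $x_i=z$ for $i\le m+1$, which leaves the constant $\delta+a_{m+1}>0$. If $\delta<0$, set $x_i=0$ for $i>m$, which leaves $-s=-\delta z+\sum_{i\le m}a_ix_i'$. Both minors are spikes.

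**Case 2: all rows are parallel to one row $v$, and Case 1 does not hold.** Rescale so that all rows equal $v$, and put $z_i=vy_i$. As $VU$ has rank one, $\ell\le2$.

Let $\ell=1$. Then $vu_i\ne0$ by coupling, and $vu_i\ne1$ because $C\ne0$. So (1) holds with $a_i=1-vu_i$. Delete all coordinates of $y_0$ except one on which $v$ depends. Contract the last space, and delete $x$ in the last switch, so that its $x'$ records the final $z$. The result is a chain.

Let $\ell=2$. Then $vu_{i,1}=vu_{i,2}=1$, and $g_i=1-(u_{i,1}+u_{i,2})v$ has order two. So the $g_i$ are pairwise distinct. On a long subsequence, some coordinate $\psi$ of the last space takes distinct values on the vectors $u_{i,1}+u_{i,2}$. Delete $y_0$, impose $v$ at the last switch, and contract the final coordinates other than $\psi$. Up to the sign of $s$, this is (3) with $a_i=\psi(u_{i,1})$ and $b_i=\psi(u_{i,2})$.

The sums $a_i+b_i$ are pairwise distinct. By symmetry and a further passage to a subsequence, the $b_i$ are pairwise distinct and one of the following holds:

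- (I) the $a_i$ are pairwise distinct, and $a_i\ne b_i$ for all $i$;
- (II) $a_i=b_i$ for all $i$;
- (III) the $a_i$ are all equal, and $a_i\neq b_i$ for all $i$.

Choose $m$ indices from left to right. Each expression (4), other than $a_j-a_{j'}$ in (III), has a last term that belongs to a sequence of pairwise distinct numbers. When the index of that term is chosen, at most one value of the term makes the expression vanish. So each choice has to avoid a number of indices bounded in terms of $m$. Skipping the indices not chosen leaves a crossed ladder of type I, II or III, respectively.

**Case 3: all columns are parallel, and Case 1 does not hold.** The cascade is the graph of the linear map $(y_0,x)\mapsto(x',y_{\rm end})$ given by
$$x_i'=V_iy_0-\sum_{j<i}V_iU_jx_j-x_i,\qquad y_{\rm end}=y_0-\sum_jU_jx_j.$$
Transpose this map. Up to signs of coordinates, the orthogonal complement is the cascade in reverse order with $(U_i,V_i)$ replaced by $(V_i^T,U_i^T)$. The construction of Case 2 applies to it. So $\mathcal M$ contains the duals of all chains, which are chains, or the duals of all crossed ladders of one type. ∎

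## 6. NP-Hardness on the Hard Families

**Lemma 8.** *On each hard family other than the planar one, it is NP-hard to decide whether a given $\tau\ne0$ lies in $R(e,f)$, and dd-SP and OCNP are NP-hard.*

*Proof.* The first assertion implies the second. Scale column $f$ so that $\tau=1$, and clear denominators. Let $\Omega$ be a bound of polynomial encoding length on the subdeterminants of $A$. Starting from $x^0=0$, maximize $x_e+x_f$ subject to $Ax=0$, $0\le x_e,x_f\le1$, and $|x_j|\le\Omega$ for all other $j$. If the optimum is below 2, then $1\notin R(e,f)$. Otherwise $1\in R(e,f)$ holds exactly when a dd-step gains 2, that is, when OCNP has answer yes.

For the first assertion we reduce from Exact Cover by 3-Sets and from Subset Sum [9].

*Chains.* Assign distinct primes to the $3r$ elements to be covered, and let $\Pi$ be their product. Let $a_1,\dots,a_m$ be the products belonging to the distinct triples, where $m\ge r$. In (1), $\Pi$ is a ratio exactly when there is an exact cover.

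*Uniform matroids.* With the same numbers, let $L$ consist of the vectors $(p_r,P(0),P(a_1),\dots,P(a_m))$, where $P(t)=p_rt^r+\dots+p_0$. This space has dimension $r+1$, and each nonzero vector has at most $r$ zeros. So its matroid is uniform. The circuits through the first two coordinates come from the polynomials $\prod_{i\in S}(t-a_i)$ with $|S|=r$. Take $\tau=(-1)^r\Pi$.

*Spikes.* Given positive integers $c_1,\dots,c_r$ and a target $T$, use (2) with $a_0=1$, $a_i=c_i$ and $\tau=1+T$.

*Crossed ladders.* For the same instance, let $m=2r+2$ and $B=100(T+\sum_i c_i)$. Put
$$t_1=B,\qquad t_{2i}=B^{i+1},\quad t_{2i+1}=B^{i+1}+c_i\quad(1\le i\le r),\qquad t_m=B^{r+2}.$$
Let $(a_i,b_i)=(\alpha t_i,t_i)$, with $\alpha=2,1,0$ for types I, II, III. The number $B$ is large enough that we can compare weights by their coefficients on the powers of $B$.

We first check the types. The cycle formed by cell $j$ has weight $\pm(\alpha-1)t_j$, as required. For $\alpha=0$, expression (4) is an alternating sum of increasing positive numbers, one for each arc $x_{i2}$ used. It vanishes only if it is empty.

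For $\alpha\in\{1,2\}$, the coefficients of the $t_i$ in the middle of (4) are divisible by $\alpha+1$, and those at its ends are not. So the power of $B$ in $t_{j'}$ survives unless $(j,j')=(2i,2i+1)$. In that case a nonzero multiple of $c_i$ survives.

Now let $e=x_{12}$, $f=s$ and $\tau=t_1-t_m+(\alpha+1)T$. A cycle with $x_{12}=1$ and weight $\tau$ must reach cell $m$. For each $i$, it must use the diagonals in both of the cells $2i,2i+1$ or in neither. Using both contributes $(\alpha+1)c_i$. So $\tau$ is a ratio exactly when some subset of the $c_i$ sums to $T$.

The duals follow from Lemma 1(a). ∎

**Lemma 9.** *On circulation LPs of planar digraphs with bounds $0\le x\le1$, OCNP is NP-hard, and dd-SP is NP-hard to approximate within $O(n^{1-\varepsilon})$.*

*Proof.* Hamiltonicity is NP-complete for planar digraphs in which every vertex has in-degree one or out-degree one [22]. Let $G$ be such a digraph on $r$ vertices. As in [1], the maximal circuit steps from $x^0=0$ are the directed cycles. Maximize the total flow, which is at most $r$. Then $G$ is Hamiltonian exactly when the optimum equals $r$ and OCNP has answer yes.

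For the second statement, choose an arc $ts$ that is the only arc leaving $t$ or the only arc entering $s$. It lies on every Hamiltonian cycle. Take $N$ copies of $G-ts$ and join them in a ring, by an arc from $t$ in each copy to $s$ in the next. The result is planar and has $n\le2rN$ arcs. Give the ring arcs gain $2-r$, and all other arcs gain 1.

If $G$ is Hamiltonian, some directed cycle gains $N$. If it is not, then a cycle around the ring gains at most 0, and a cycle within one copy gains at most $r$. For $N=r^{\lceil3/\varepsilon\rceil}$, the gap $N/r$ grows faster than $n^{1-\varepsilon}$. ∎

## 7. The Dichotomy and Its Consequences

*Proof of Theorem 2.* If there is no polynomial bound, Lemmas 4 and 7 give a hard family. Conversely, a class of bounded branch-width contains neither the planar nor the uniform family. For the other eight, use the matrices of Lemma 8, with distinct primes $a_i$ for chains and with $c_i=2^i$ otherwise. They have $2^{\Omega(n)}$ ratios. ∎

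*Proof of Theorem 1.* Part (a) follows from Lemmas 8 and 9. Part (b) follows from Theorem 2 and Lemma 2. ∎

**Remark 1.** Geelen, Gerards and Whittle [12] proved that, over a fixed finite field, every representable matroid of sufficiently large branch-width has the cycle matroid of a prescribed grid as a minor. Every planar graph is a minor of a grid. So the width hypothesis in Theorem 1(b) is automatic over a finite field. It is also automatic for a class closed under 2-sums. Such a class either contains $U_{2,4}$, and hence all chains, or is binary.

The conjecture of Johnson, Robertson and Seymour (see [11]) says that every matroid of sufficiently large branch-width has one of the following as a minor: a large $U_{m,2m}$, the cycle matroid of a large grid, the bicircular matroid of a large grid, or the dual of the latter. By (1), a chain is the bicircular matroid of a planar graph, namely a path of doubled edges with a loop at each end. Chains are also self-dual. So the conjecture implies that every minor-closed class of unbounded branch-width contains a hard family.

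*Proof of Theorem 3.* The hardness is Lemma 9, whose matrices are totally unimodular. For the algorithm, reduce the matrix modulo a fixed prime larger than $\Delta$. This preserves its matroid, so the branch-width is bounded by [12]. Each ratio is a quotient of two subdeterminants, so $|R(e,f)|\le2\Delta^2$. Now apply Lemma 2. ∎

*Proof of Theorem 4.* A circuit is nonzero on at most $r+1$ blocks. Otherwise, rescaling these blocks independently, subject to the $r$ linking equations, would give two independent kernel vectors within its support. The support of a circuit therefore has rank at most $r+(r+1)s$, and size at most $\kappa=(r+1)(s+1)$.

Following Wallacher, let
$$W(g)=\sum_j\left(\frac{g_j^+}{\overline x_j-x^0_j}+\frac{g_j^-}{x_j^0-\underline x_j}\right),$$
where a zero denominator forbids the corresponding sign. Minimize $c^Tg$ subject to $Ag=0$ and $W(g)\le1$. This is an LP, and all its solutions are feasible moves from $x^0$. A dd-step has $W\le\kappa$, so the optimum gains at least a $1/\kappa$ fraction of what a dd-step gains.

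Decompose an optimal $g$ into sign-compatible circuits. Both $W$ and the cost are additive over this decomposition. Circuits with $W=0$ gain nothing, because the original LP is bounded. Hence one of the circuits, scaled to $W=1$, gains at least as much as $g$. ∎

**Remark 2.** The same counting argument bounds the support of a circuit of $L^\perp$ for a two-stage stochastic matrix with blocks of fixed size. By Lemmas 1 and 2, dd-SP is polynomial for such matrices, with arbitrary coefficients. Adding a single linking row makes it NP-hard, because the spikes (2) then appear.

## 8. Open Problems

Theorem 1 concerns exact steps, and Theorem 3 settles approximability only for bounded subdeterminants. With arbitrary coefficients, which minor-closed classes admit an approximation scheme, and which admit a constant ratio? Does some class have a best possible ratio that is unbounded but $n^{o(1)}$?

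The exponent in Theorem 2 comes from Ramsey's theorem and is very large. How does the true exponent depend on the branch-width and on the sizes of the excluded matroids?
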